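# The Curse of Dimensionality in Rényi Divergence Estimation Has a Phase Transition at the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The known finite sample guarantees for estimating divergences between Hölder densities on $[0,1]^d$ become informative only when the sample size is exponential in $d$. We determine when this is unavoidable. The answer depends on the norm $\ell_r$ in the Hölder condition, a parameter that plays no role in the classical rates. At fixed accuracy, the sample complexity of estimating Rényi-$\alpha$ divergence is logarithmic in $d$ for $r>2$, polynomial for $r=2$, stretched exponential for $1<r<2$, and exponential for $r=1$. For Hölder exponents at most one and all $n\le 2^d$, we find the minimax risk up to factors free of $n$ and $d$ when $r\le2$, and up to an iterated logarithm when $r>2$. The estimator attaining these bounds satisfies a dimension-free exponential concentration inequality.

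## 1 Introduction

Learning algorithms whose inputs are distributions often rely on estimated divergences between sample sets (Póczos et al., 2011). The points in these sets may have many coordinates, so it matters how the required sample size grows with the dimension.

Singh and Póczos (2014a) proved an exponential concentration inequality for a Rényi divergence estimator on $[0,1]^d$. Their densities are bounded above and below, and are $\beta$-Hölder in the $\ell_r$ norm. The accompanying bias bound contains $h^\beta+1/(nh^d)$, so it certifies accuracy $\varepsilon$ only when $n\gtrsim\varepsilon^{-d/\beta}$. Minimax theory does not say whether this is necessary. The rate $n^{-4\beta/(4\beta+d)}$ is of constant order for all $n\le2^d$, and it hides constants that depend on $d$. For the same reason it cannot detect $r$.

**Our main contribution** is to determine the dependence on dimension. For $0<\beta\le1$, small fixed $\varepsilon$ and large $d$, the sample complexity is as follows.

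| Norm | Samples necessary and sufficient |
|---|---|
| $2<r\le\infty$ | $\Theta_\varepsilon(\log d)$ |
| $r=2$ | $d^{\,\Theta(\varepsilon^{-1/\beta})}$ |
| $1<r<2$ | $\exp\big(\Theta(\varepsilon^{-1/\beta}d^{2/r-1}\log d)\big)$ |
| $r=1$ | $\varepsilon^{-\Theta(d)}$ |

No sparsity or intrinsic dimension is assumed. Our bounds hold jointly in $\varepsilon$ and $d$, and the transition at $r=2$ persists under any fixed number of bounded derivatives.

### Organization

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 defines the estimator. The results are stated in Section 5, proved in Section 6 and illustrated in Section 7. Section 8 lists what remains open.

## 2 Related Work

The closest work is Singh and Póczos (2014a), which builds on Liu et al. (2012) and was extended to other functionals by Singh and Póczos (2014b). We go beyond it in three ways:

1. Our constants do not depend on $d$.
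2. Our concentration inequality is centered at the true divergence, and for $r>2$ it applies once $n$ is of order $\log d$.
3. We prove lower bounds that hold for every estimator.

For fixed $d$, Birgé and Massart (1995) and Kerkyacharian and Picard (1996) studied the minimax rates of smooth density functionals. Krishnamurthy et al. (2014) treated Rényi divergences, and we use their first-order correction. Han et al. (2020) removed the lower bound on the density for entropy. Sreekumar and Goldfeld (2022) and Sreekumar and Kato (2025) analyze neural and smoothed estimators under other assumptions. We know of no earlier minimax rates for divergences over Hölder classes that are uniform in the dimension.

Dimension-explicit linear approximation was studied by Kühn et al. (2014) and Hsu et al. (2021). The approximation step in our upper bound for $r=2$ is essentially known from this work. Lower bounds on linear approximation do not imply lower bounds on sample size, so ours need a different argument.

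For $r>2$ we draw on the analysis of Boolean functions. Austin (2016) extended the junta theorem of Friedgut (1998) to $\ell_\infty$-Lipschitz functions on the solid cube. With standard estimation arguments, this already yields a $\log d$ upper bound for $r=\infty$, with a worse dependence on $\varepsilon$ than ours. Kelman et al. (2020) showed that a Boolean function of total influence $m$ is concentrated on $m^{O(m)}$ Fourier coefficients. We prove a real-valued version. The proof tracks spectral entropy under restrictions, an approach used by X. Han (2023).

Our lower bounds use the $\chi^2$ method (Ingster and Suslina, 2003). One of our two priors uses the random ball partition of Charikar et al. (1998).

## 3 Problem and Assumptions

### 3.1 Notation

Let $\mathcal X=[0,1]^d$. We write $|x|_r$ for vector norms, and $\|f\|_s$ and $\langle f,g\rangle$ for norms and inner products under the uniform measure. The conjugate exponent of $r$ is $r'$. Positive constants $c,C,\varepsilon_0$ depend only on $\alpha,\beta,L,r,\kappa$, and **never on $d$, $n$ or $\varepsilon$**. The same convention applies to $\asymp$.

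### 3.2 Problem

Fix $\alpha\in(0,1)\cup(1,\infty)$. We observe independent i.i.d. samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$, and estimate
$$D_\alpha(p\|q)=\frac{1}{\alpha-1}\log T(p,q),\qquad T(p,q)=\int_{\mathcal X}p^\alpha q^{1-\alpha}.$$

Let $n^*(\varepsilon,d)$ be the least $n$ for which some estimator satisfies $\mathbb P(|\widehat D-D_\alpha|>\varepsilon)\le1/4$ for all $p,q$ in the class $\Sigma$ below. The minimax risk is
$$\mathcal R(n,d)=\inf_{\widehat D}\sup_{p,q\in\Sigma}\mathbb E|\widehat D-D_\alpha(p\|q)|.$$

### 3.3 Assumptions

**Density Assumptions:** Fix $0<\kappa_1<1<\kappa_2$, $L>0$, $\beta\in(0,1]$ and $r\in[1,\infty]$. The class $\Sigma=\Sigma_\kappa(\beta,L,r)$ consists of the densities on $\mathcal X$ with
$$\kappa_1\le p\le\kappa_2,\qquad |p(x)-p(y)|\le L|x-y|_r^\beta .$$
This is the class of Singh and Póczos (2014a), with $r=\infty$ also allowed. Holding $\kappa$ fixed as $d$ grows is a real restriction: it excludes products of a fixed nonuniform density.

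**Higher Smoothness:** For $\beta>1$, Singh and Póczos also require the derivatives of $p$ to vanish on $\partial\mathcal X$. That class degenerates in high dimension. For $d\ge2$, the density equals a constant $p_0$ on $\partial \mathcal X$, and Taylor's theorem gives $|p(x)-p_0|\le L\operatorname{dist}(x,\partial\mathcal X)^\beta$. A uniform point is farther than $t$ from the boundary with probability $(1-2t)^d$. By (1) below, every divergence in that class is therefore $O(d^{-2\beta})$. Proposition 4 treats higher smoothness without the boundary condition.

## 4 Estimator

Given $\eta>0$, let $\mathcal N\subset\Sigma$ be a smallest $\eta$-net of $\Sigma$ in $L^2$, and let $N(\eta)$ be its size. With $n_1=\lfloor n/2\rfloor$, put
$$\hat p\in\arg\min_{f\in\mathcal N}\Big\{\|f\|_2^2-\frac2{n_1}\sum_{i\le n_1}f(X_i)\Big\},$$
and define $\hat q$ in the same way. From the remaining points, compute
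$$\widehat T=\frac1{n-n_1}\sum_{i>n_1}\Big[\alpha\Big(\frac{\hat p}{\hat q}\Big)^{\alpha-1}(X_i)+(1-\alpha)\Big(\frac{\hat p}{\hat q}\Big)^{\alpha}(Y_i)\Big].$$
Clip $\widehat T$ to $[(\kappa_1/\kappa_2)^\alpha,(\kappa_2/\kappa_1)^\alpha]$, an interval containing $T(p,q)$. The estimate $\widehat D$ is the logarithm of the clipped value, divided by $\alpha-1$.

This construction is standard. The work lies in bounding $N(\eta)$ uniformly in $d$ and showing that no estimator does much better.

## 5 Main Result

Define the *effective degree* $m=m(\varepsilon,d)$ and the function $\Psi$ by
$$m=\begin{cases}d^{2/r-1}\varepsilon^{-1/\beta},&r\le2,\\ \varepsilon^{-r'/(2\beta)},&r\ge2,\end{cases}\qquad
\Psi(m)=\begin{cases}m\log(ed/m),&m\le d,\\ d\log(em/d),&m\ge d.\end{cases}$$
Note that $\Psi$ increases, $\Psi(m)/m$ decreases, and $\Psi(m)\ge\log(em)$ for $m\ge1$.

**Theorem 1 (Concentration).** *Let $d\ge1$ and $\varepsilon\le\varepsilon_0$. Suppose that*

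- *$n\ge e^{C\Psi(m)}$, or*
- *$r>2$ and $n\ge m^{Cm}\log(ed)$.*

*Then, for a suitable $\eta\asymp\sqrt\varepsilon$, all $p,q\in\Sigma$ and all $t\ge\varepsilon$,*
$$\mathbb P\big(|\widehat D-D_\alpha(p\|q)|>t\big)\le4\exp(-cnt^2)\le\tfrac14 .$$

**Theorem 2 (Lower bound).** *For all $d\ge1$ and $\varepsilon\le\varepsilon_0$,*
$$n^*(\varepsilon,d)\ge\begin{cases}e^{c\Psi(m)},&r\le2\text{ or }m\ge d,\\ e^{cm}\log(ed),&r>2\text{ and }m\le d.\end{cases}$$
*This holds even if $q$ is known to be uniform.*

In the first case of Theorem 2, we obtain $\log n^*\asymp\Psi(m)$. In the second, the two theorems have the same factor $\log(ed)$, and their exponents differ by a factor $O(\log(1/\varepsilon))$. The table in Section 1 follows. So does the minimax risk in the range where the classical rate says nothing.

**Corollary 3.** *Let $2\le n\le2^d$. If $1\le r\le2$, then*
$$\mathcal R(n,d)\asymp\min\Big\{1,\ \Big(\frac{d^{2/r-1}\log(ed/\log n)}{\log n}\Big)^{\beta}\Big\}.$$
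*If $r>2$, then with $\tau=\log\big(e^2+n/\log(ed)\big)$,*
$$c\,\tau^{-2\beta(1-1/r)}\le\mathcal R(n,d)\le C\Big(\frac{\log\tau}{\tau}\Big)^{2\beta(1-1/r)}.$$

The transition is not caused by low smoothness.

**Proposition 4.** *Fix an integer $\ell\ge2$, on which constants may now depend. Restrict $\Sigma_\kappa(1,L,r)$ to the densities with $|\partial_{v_1}\cdots\partial_{v_j}p|\le L$ for all $1\le j\le\ell$ and all $|v_i|_r\le1$. For fixed $\varepsilon\le\varepsilon_0$ and all large $d$:*

- *if $r>2$, then $n^*=\Theta_\varepsilon(\log d)$;*
- *if $1<r\le2$, then $c\,(d^{2/r-1}/\varepsilon)^{1/\ell}\log d\le\log n^*\le C\,(d^{2/r-1}/\varepsilon)\log d$.*

## 6 Proof of Main Result

### 6.1 Lemmas

For $f$ on $\{\pm1\}^V$, let $\hat f(S)$ denote its Fourier–Walsh coefficients. Let $\Delta_vf=(f-f\circ\mathrm{flip}_v)/2$, so that $\|\Delta_vf\|_2^2=\sum_{S\ni v}\hat f(S)^2$. Put $\phi(t)=t\log(1/t)$.

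Besides the Hoeffding and Bernstein inequalities, we use four standard facts (O'Donnell, 2014; Boucheron et al., 2013).

- *Hypercontractivity.* For $1<s\le2$, $\sum_S(s-1)^{|S|}\hat f(S)^2\le\|f\|_s^2$.
- *Log-Sobolev inequality.* $\phi(\mathbb Ef^2)-\mathbb E\phi(f^2)\le2\sum_v\|\Delta_vf\|_2^2$.
- *Gaussian concentration.* If $F$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\lambda^2$ and $\mathbb Ee^{z(F-\mathbb EF)}\le e^{z^2\lambda^2/2}$.
- *Sudakov–Fernique.* If the increments of one centered Gaussian process have variances at most those of another, then its expected supremum is at most that of the other.

**Quadratic Bounds:** For densities $p,q,\hat p,\hat q$ with values in $[\kappa_1,\kappa_2]$,
$$D_\alpha(p\|q)\asymp\|p-q\|_2^2, \tag{1}$$
$$\Big|T(p,q)-\int\Big[\alpha\Big(\frac{\hat p}{\hat q}\Big)^{\alpha-1}p+(1-\alpha)\Big(\frac{\hat p}{\hat q}\Big)^{\alpha}q\Big]\Big|\le C\big(\|\hat p-p\|_2^2+\|\hat q-q\|_2^2\big). \tag{2}$$

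*Proof:* We have $T-1=\int q\,[t^\alpha-1-\alpha(t-1)]$ with $t=p/q$. The bracket divided by $\alpha-1$ is of order $(t-1)^2$, and $T$ lies in a compact subset of $(0,\infty)$. This gives (1). For (2), expand $x^\alpha y^{1-\alpha}$ to first order at $(\hat p,\hat q)$ and use its homogeneity. ∎

**Sparse Spectrum Lemma:** *Fix $s\in(1,2)$ and $\theta\in(0,1)$. Let $V$ be finite and $m\ge2$. Suppose $h:\{\pm1\}^V\to\mathbb R$ satisfies*
$$\|h\|_2\le1,\qquad\|h\|_\infty\le m,\qquad\sum_v\|\Delta_vh\|_2^2\le m,\qquad\sum_v\|\Delta_vh\|_s^s\le m .$$
*Then there are a set $J\subset V$ with $|J|\le e^{Cm}$ and a family $\mathcal F$ of at most $m^{Cm}$ subsets of $J$ such that $\sum_{S\notin\mathcal F}\hat h(S)^2\le\theta$. Here $C$ depends only on $s$ and $\theta$.*

*Proof:* **Step 1: few variables.** This step is Friedgut's argument. Let $M=\lceil3m/\theta\rceil$. The sets with $|S|>M$ carry weight at most $m/M\le\theta/3$. Let $J=\{v:\|\Delta_vh\|_s\ge\delta\}$. By hypercontractivity,
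$$\sum_{|S|\le M,\ S\not\subset J}\hat h(S)^2\le(s-1)^{-M}\sum_{v\notin J}\|\Delta_vh\|_s^2\le(s-1)^{-M}\delta^{2-s}m .$$
This is at most $\theta/3$ for some $\delta=e^{-Cm}$. Also $|J|\le m\delta^{-s}\le e^{Cm}$.

Define $f$ on $\{\pm1\}^J$ by $\hat f(S)=(1-\frac1{2M})^{|S|}\hat h(S)$. It arises from $h$ by a conditional expectation and a noise operator. These commute with each $\Delta_v$ and contract every $L^p$ norm, so $f$ satisfies the four hypotheses. Moreover,
$$\sum_S|S|^2\hat f(S)^2\le M^2,\qquad|\hat f(S)|\ge\tfrac12|\hat h(S)|\quad\text{for }S\subset J,\ |S|\le M. \tag{3}$$

**Step 2: splitting the spectral entropy.** For $I\subset J$ and uniform $z\in\{\pm1\}^{J\setminus I}$, let $f_z$ be the restriction of $f$ to the variables in $I$. Put
$$\Phi(I)=\mathbb E_z\Big[\sum_{U\subset I}\phi\big(\hat f_z(U)^2\big)-\phi\big(\|f_z\|_2^2\big)\Big].$$
We claim that, for disjoint $I_1,I_2$,
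$$\Phi(I_1\cup I_2)\le\Phi(I_1)+\Phi(I_2)+2\sum_{v\in I_1\cup I_2}\|\Delta_vf\|_2^2. \tag{4}$$

Each term in (4) is an average over the variables outside $I_1\cup I_2$. It therefore suffices to prove (4) for an arbitrary function when $I_1\cup I_2=J$. Subadditivity of Shannon entropy, applied to the law $\hat f(S)^2/\|f\|_2^2$, gives $\Phi(J)\le B_1+B_2$, where
$$B_i=\sum_{U\subset I_i}\phi\Big(\sum_{S:\,S\cap I_i=U}\hat f(S)^2\Big)-\phi(\|f\|_2^2).$$
For $i=1$, the inner sum equals $\mathbb E_z\hat f_z(U)^2$, with $z\in\{\pm1\}^{I_2}$. Apply the log-Sobolev inequality to each function $z\mapsto\hat f_z(U)$ and sum over $U$. By concavity, $\phi(\|f\|_2^2)\ge\mathbb E_z\phi(\|f_z\|_2^2)$. Hence
$$B_1\le\Phi(I_1)+2\sum_{v\in I_2}\|\Delta_vf\|_2^2 .$$
The symmetric bound for $B_2$ proves (4).

Now color the elements of $J$ independently and uniformly with $Q$ colors, where $Q\in[m^2,2m^2)$ is a power of two. Let $I_1,\dots,I_Q$ be the color classes. Applying (4) along a binary tree gives
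$$\Phi(J)\le\sum_{b=1}^Q\Phi(I_b)+2m\log_2Q. \tag{5}$$

**Step 3: the color classes.** In $\Phi(I_b)$, write $w_U=\hat f_z(U)^2$ and $w=\|f_z\|_2^2\le m^2$. Recall that $\mathbb E_zw_U=\sum_{S\cap I_b=U}\hat f(S)^2$. We bound three kinds of terms, summing each over $b$.

*The empty set.* We have
$$\phi(w_\emptyset)-\phi(w)=\int_{w_\emptyset}^w(1+\log t)\,dt\le(1+2\log m)\sum_{U\ne\emptyset}w_U .$$
The total is at most $(1+2\log m)\sum_S|S|\hat f(S)^2\le Cm\log m$.

*Singletons.* We have $\phi(t)\le Ct^{s/2}$ and $|\hat f_z(\{v\})|\le\mathbb E[|\Delta_vf|\mid z]$. The total is at most $C\sum_v\|\Delta_vf\|_s^s\le Cm$.

*Sets with $|U|\ge2$.* Use $\phi(t)\le t\log(1/y)+y$ with $y=(|J|+1)^{-|U|}$. The terms $y$ sum to at most $e$. The remaining terms sum to
$$\log(|J|+1)\sum_S\hat f(S)^2\sum_b|S\cap I_b|\,\mathbf 1\{|S\cap I_b|\ge2\}.$$
The innermost sum has expectation at most $|S|^2/Q$ over the coloring. By (3), some coloring makes the total at most $Cm$.

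Combining these bounds with (5) gives $\sum_S\phi(\hat f(S)^2)\le Cm\log m$. Every term of this sum is nonnegative. So, for large $C'$, the sets with $\hat f(S)^2<m^{-C'm}$ carry $\hat f^2$-weight at most $\theta/12$. Let $\mathcal F$ consist of the other subsets of $J$, of which there are at most $m^{C'm}$. Step 1 and (3) complete the proof. ∎

We next transfer these tools to $\mathcal X$. Identify $x\in\mathcal X$ with its binary digits, indexed by $(i,j)\in[d]\times\{1,2,\dots\}$. The digits are independent fair bits, so the Walsh functions form an orthonormal basis of $L^2(\mathcal X)$.

For $\Lambda\ge2$, let $\mathcal L$ be the set of functions $h$ on $\mathcal X$ with
$$\|h\|_2\le1,\qquad\|h\|_\infty\le\Lambda,\qquad|h(x)-h(y)|\le\Lambda|x-y|_r .$$
Put $\bar m=\Lambda^2d^{2/r-1}$ if $r\le2$, and $\bar m=\Lambda^{r'}$ if $r\ge2$.

**Influence Bound:** *For $h\in\mathcal L$ and $j\ge1$,*
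$$\sum_i\|\Delta_{ij}h\|_2^2\le2^{1-j}\bar m. \tag{6}$$
*If $r\ge2$, then also*
$$\sum_i\|\Delta_{ij}h\|_{r'}^{r'}\le2^{-j}\bar m. \tag{7}$$

*Proof:* Flipping digit $(i,j)$ moves $x_i$ within a dyadic interval of length $2^{1-j}$. For any Lipschitz $g$, the value $|\Delta_{ij}g|$ is therefore at most $2^{-j}$ times the average of $|\partial_ig|$ over that interval. By Jensen's inequality,
$$\sum_i\|\Delta_{ij}g\|_s^s\le2^{-js}\int|\nabla g|_s^s\qquad(1\le s<\infty). \tag{8}$$
Almost everywhere, $|\nabla h|_{r'}\le\Lambda$. For $r\le2$ this gives $|\nabla h|_2^2\le\bar m$, and (6) follows. For $r\ge2$ it gives (7).

To prove (6) for $r\ge2$, let $\psi(t)=\operatorname{sign}(t)|t|^{2/r'}$. For a fixed value of $t-t'$, the quantity $|\psi(t)-\psi(t')|$ is smallest when $t=-t'$. Hence $|\Delta_{ij}h|^2\le|\Delta_{ij}\psi(h)|^{r'}$ pointwise. Also,
$$\int|\nabla\psi(h)|_{r'}^{r'}\le(2/r')^{r'}\Lambda^{r'}\int|h|^{2-r'}\le2\bar m .$$
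Apply (8) to $g=\psi(h)$ with $s=r'$. ∎

**Local Covering Bound:** *The set $\mathcal L$ is covered by $e^H$ balls of radius $1/16$ in $L^2$, where $H\le e^{C\Psi(\bar m)}$. If $r>2$, one can also take $H\le\bar m^{C\bar m}\log(ed)$.*

*Proof:* Give each finite set of digits the weight $\omega(S)=\sum_{(i,j)\in S}2^{j/2}$. By (6), $\sum_S\omega(S)\hat h(S)^2\le5\bar m$. Thus $h$ is within $1/32$ of its projection onto the Walsh functions with $\omega(S)\le M$, where $M=5\cdot32^2\bar m$.

Let $K$ be the number of such functions. For every $t>0$,
$$\log K\le\log\sum_Se^{t(M-\omega(S))}\le tM+d\sum_{j\ge1}e^{-t2^{j/2}} .$$
If $M\le d$, take $t=\log(ed/M)$, for which the last sum is at most $Ce^{-t}$. If $M>d$, take $t=d/M$, for which it is at most $C\log(e/t)$. In both cases $\log K\le C\Psi(M)\le C\Psi(\bar m)$. The unit ball of $\mathbb R^K$ has a $1/32$-net of size $65^K$, which proves the first claim.

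Now let $r>2$. By (6), averaging over the digits with $j>j_0=\lceil C\log\bar m\rceil$ changes $h$ by at most $1/64$. The averaged function depends on $dj_0$ bits.

Take $s=(r'+2)/2$, so that $|t|^s\le|t|^{r'}+t^2$. By (6) and (7), the Sparse Spectrum Lemma applies with $m=3\bar m$ and $\theta=64^{-2}$. To specify a ball, we choose:

- the set $J$, in at most $(dj_0+1)^{e^{C\bar m}}$ ways;
- the family $\mathcal F$, in at most $(2^{|J|}+1)^{\bar m^{C\bar m}}$ ways;
- a point in a $1/32$-net of the coefficient vectors, in at most $65^{|\mathcal F|}$ ways.

The logarithm of the product is at most $\bar m^{C\bar m}\log(ed)$. ∎

**Entropy Bound:** *For $\eta\le1$, let $H$ be as above with $\Lambda=C\eta^{-1/\beta}$. Then*
$$\log N(\eta)\le C\log(e/\eta)\,H. \tag{9}$$

*Proof:* We pass from local to global entropy by repeated halving (see Yang and Barron, 1999). Let $\eta'\ge\eta$. Take $p,f\in\Sigma$ with $\|p-f\|_2\le\eta'$, and put $h=p-f$. The function
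$$h_1(x)=\inf_{y\in\mathcal X}\{h(y)+A|x-y|_r\}$$
is $A$-Lipschitz and bounded in absolute value by $\kappa_2$. For a suitable $A=C(\eta')^{1-1/\beta}$,
$$0\le h-h_1\le\sup_{t\ge0}(2Lt^\beta-At)\le\eta'/8 .$$
Therefore $h_1/(2\eta')\in\mathcal L$. It follows that the part of $\Sigma$ within $\eta'$ of $f$ is covered by $e^H$ balls of radius $\eta'/4$. Moving their centers into $\Sigma$ gives $N(\eta'/2)\le e^HN(\eta')$. Iterate, starting from $N(\eta')=1$ for $\eta'\ge\kappa_2$. ∎

### 6.2 Concentration Bound

We prove Theorem 1. Choose $f_0\in\mathcal N$ with $\|f_0-p\|_2\le\eta$. Let $f\in\mathcal N$ satisfy $\|f-p\|_2^2>u$, where $u\ge4\eta^2$. If $\hat p=f$, then
$$\frac2{n_1}\sum_{i\le n_1}\big[(f-f_0)(X_i)-\mathbb E(f-f_0)(X_i)\big]\ge\|f-p\|_2^2-\|f_0-p\|_2^2\ge\tfrac34\|f-p\|_2^2 .$$
The summands are bounded by $C$ and have variance at most $C\|f-p\|_2^2$. Bernstein's inequality and a union bound give
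$$\mathbb P(\|\hat p-p\|_2^2>u)\le N(\eta)e^{-cnu}, \tag{10}$$
and the same holds for $\hat q$.

By (2) and the clipping,
$$|\widehat D-D_\alpha|\le C_*\big(|\widehat T-\mathbb E[\widehat T\mid\hat p,\hat q]|+\|\hat p-p\|_2^2+\|\hat q-q\|_2^2\big).$$
Take $\eta^2=\varepsilon/(12C_*)$, so that $\bar m\asymp m$. Since $1/\varepsilon\le m^2$, the bound (9) shows that either hypothesis on $n$ implies
$$n\ge C\varepsilon^{-1}\log N(\eta)+C\varepsilon^{-2},$$
with $C$ as large as we wish.

For $t\ge\varepsilon$, apply (10) with $u=t/(3C_*)$. Apply Hoeffding's inequality to $\widehat T$, conditionally on $\hat p,\hat q$. This yields
$$\mathbb P(|\widehat D-D_\alpha|>t)\le2e^{-cnt}+2e^{-cnt^2}.$$
The error is bounded, so only $t\le C$ matters. Theorem 1 follows. ∎

### 6.3 Lower Bound

By (1), we can fix $a=C\sqrt\varepsilon$ so that $D_\alpha(1+ag\|1)>2\varepsilon$ whenever $1+ag\in\Sigma$ and $\|g\|_2^2\ge1/8$.

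**Testing Lemma:** *Let $g$ be a random function such that $1+ag$ belongs to the density class almost surely and $\mathbb P(\|g\|_2^2\ge1/8)\ge0.9$. Let $g'$ be an independent copy. If $\mathbb Ee^{na^2\langle g,g'\rangle}\le3/2$, then $n^*>n$.*

*Proof:* Take $q=1$. Compare the law of the sample under $p=1$ with its mixture law under $p=1+ag$. Their $\chi^2$ divergence is
$$\mathbb E(1+a^2\langle g,g'\rangle)^n-1\le\tfrac12,$$
so their total variation distance is below $0.36$. For a successful estimator, the event $\{\widehat D>\varepsilon\}$ would have probability at most $0.25$ under the first law. Under the second it would have probability at least $0.9\cdot0.75$. This is a contradiction. ∎

Put
$$\rho_0=(8a/L)^{1/\beta}=C_0\varepsilon^{1/(2\beta)}.$$
For small $\varepsilon_0$ we have $\rho_0\le1$. We also have $1+ag\in\Sigma$ whenever
$$|g|\le2,\qquad\int g=0,\qquad|g(x)-g(y)|\le8(|x-y|_r/\rho_0)^\beta. \tag{11}$$

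**Partition Lemma:** *Let $1\le k<d$, and suppose $K:=(8e\rho_0k^{1/r'})^{-k}\ge2$. Then*
$$n^*\ge c\,\varepsilon^{-1}\sqrt K\,\log\big(e(d-k)\big).$$
*The same bound holds with $k=0$ and $K=1$.*

*Proof:* Give the $k$-dimensional torus its $\ell_r$ distance. A ball of radius $t$ has volume
$$V(t)=\operatorname{vol}\{y\in[-\tfrac12,\tfrac12]^k:|y|_r\le t\}.$$
By convexity, $V(\lambda t)\ge\lambda^kV(t)$ for $\lambda\le1$. Comparison with an $\ell_1$ ball gives $V(t)\le(2et/k^{1/r})^k$. Take $t=4k\rho_0$, so that $V(t)\le1/K$.

Draw independent uniform centers. Let $A_j$ be the $j$th ball of radius $t$, with all earlier balls removed. Almost surely these sets form a finite partition.

The $\rho_0$-ball around a point $x$ lies in a single cell if the first center within $t+\rho_0$ of $x$ is within $t-\rho_0$ of it. This has probability
$$\frac{V(t-\rho_0)}{V(t+\rho_0)}\ge1-\frac{2k\rho_0}{t}=\frac12 .$$
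Fix a partition for which such points have measure at least $1/2$. Define
$$b_j=\min\{1,\operatorname{dist}(\cdot,A_j^c)/\rho_0\},\qquad w_j=\int b_j^2 .$$
Then $w_j\le1/K$ and $1/2\le\sum_jw_j\le1$. For $k=0$, use one cell with $b_1=1$.

Choose independent uniform signs $\xi_j$ and independent uniform indices $i_j\in\{k+1,\dots,d\}$. Put
$$g(x)=\sum_j\xi_j\,b_j(x_1,\dots,x_k)\cos(2\pi x_{i_j}).$$
Then $|g|\le1$, $\int g=0$ and $\|g\|_2^2\ge1/4$. Within a cell, $g$ has Lipschitz constant at most $1/\rho_0+2\pi$. For $x,y$ in different cells, both $|g(x)|$ and $|g(y)|$ are at most $|x-y|_r/\rho_0$. So (11) holds.

With $d_0=d-k$ and $z=na^2$,
$$\mathbb Ee^{z\langle g,g'\rangle}=\prod_j\Big(1+\frac{\cosh(zw_j/2)-1}{d_0}\Big)\le\exp\Big(\frac{z^2e^{z/K}}{Kd_0}\Big).$$
This is at most $3/2$ when $z\le c\sqrt K\log(ed_0)$. Apply the Testing Lemma. ∎

This prior does not give the factor $\log(ed/m)$ needed for $1<r\le2$. For that we use a dense random polynomial, corrected so that it is Hölder everywhere. The correction is nonlinear, but it depends on the random coefficients in a very stable way.

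**Random Polynomial Lemma:** *Let $1<r\le2$. Suppose the integer $k\ge1$ and the number $\rho>0$ satisfy*
$$2\pi\sqrt{r'k/d}\;\rho\,d^{1/r'}\le10^{-3},\qquad\nu:=\big(C_2(k+\rho^2)/d\big)^{k/2}\le10^{-5}, \tag{12}$$
*where $C_2$ is a large absolute constant. Then there is a random smooth function $g$ with $|g|\le2$, $\int g=0$ and $|g(x)-g(y)|\le2(|x-y|_r/\rho)^\beta$, such that*
$$\mathbb P(\|g\|_2^2\ge1/8)\ge0.9,\qquad\mathbb Ee^{z\langle g,g'\rangle}\le e^{8z^2\nu}\quad(z\in\mathbb R).$$
*If $\beta=1$, then also $|\partial_{v_1}\cdots\partial_{v_j}g|\le C_jk^{(j-1)/2}/\rho$ for all $j\ge1$ and $|v_i|_r\le1$.*

*Proof:* **Construction.** Define the unit vector
$$u(x)=d^{-1/2}(\cos2\pi x_i,\ \sin2\pi x_i)_{i\le d}.$$
It satisfies $|u(x)-u(y)|_2\le2\pi|x-y|_2/\sqrt d$. Let $W$ be a standard Gaussian tensor of order $k$, and put $f_W(x)=W\cdot u(x)^{\otimes k}$. This is a periodic stationary Gaussian field with covariance $(u(x)\cdot u(y))^k$. Since $1-t^k\le k(1-t)$ on $[-1,1]$,
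$$\mathbb E\big(f_W(x)-f_W(y)\big)^2\le4\pi^2k|x-y|_2^2/d. \tag{13}$$

Write $[t]$ for $t$ clipped to $[-1,1]$. Let $G$ be a standard Gaussian vector in $\mathbb R^d$, and let $\sigma=10^{-3}/\sqrt k$. Define
$$g^0_W(x)=\min_{y\in\mathbb R^d}\big\{[f_W(x+y)]+2(|y|_r/\rho)^\beta\big\},$$
$$g^1_W(x)=\mathbb E_G\,g^0_W(x+\sigma G),\qquad g_W=g^1_W-\int g^0_W .$$
The minimum is attained with $|y|_r\le\rho$. The function $g^0_W$ takes values in $[-1,1]$ and has the stated Hölder constant, so $g_W$ has the first three properties.

For the derivative bound, place one derivative on $g^0_W$ and the other $j-1$ on the Gaussian kernel. Since $|v_i|_2\le|v_i|_r\le1$, these cost a factor $C_j\sigma^{-(j-1)}$. The constant does not depend on $d$, because only the span of the $v_i$ is involved.

**Stability.** We claim that
$$\|g^0_W-g^0_{W'}\|_1\le\sqrt\nu\,|W-W'|_2. \tag{14}$$
Pointwise, $|g^0_W(x)-g^0_{W'}(x)|\le\max_{|y|_r\le\rho}|f_{W-W'}(x+y)|$. Choose a measurable maximizer $y(x)$, and let $\zeta(x)$ be the sign of $f_{W-W'}(x+y(x))$. The integral of the maximum is
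$$(W-W')\cdot\int\zeta(x)\,u(x+y(x))^{\otimes k}\,dx .$$
Because $|y(x)|_2\le\rho$, the squared norm of this tensor integral is at most
$$\iint\Big(|u(x)\cdot u(x')|+\frac{4\pi\rho}{\sqrt d}\Big)^k\,dx\,dx' .$$
Here $u(x)\cdot u(x')$ is an average of $d$ independent centered variables bounded by one. By Hoeffding's inequality, its $L^k$ norm is at most $C\sqrt{k/d}$. The double integral is therefore at most $\nu$, which proves (14).

It follows that $\|g_W-g_{W'}\|_1\le2\sqrt\nu\,|W-W'|_2$. By stationarity, $\mathbb Eg_W(x)=0$ for every $x$. So, for fixed $g'$, the map $W\mapsto\langle g_W,g'\rangle$ is centered and $4\sqrt\nu$-Lipschitz. Gaussian concentration gives the exponential moment bound.

**Size.** By (13), Sudakov–Fernique and (12),
$$\mathbb E\max_{|y|_r\le\rho}\big(f_W(0)-f_W(y)\big)\le2\pi\sqrt{k/d}\;\rho\,\mathbb E|G|_{r'}\le10^{-3},$$
where we used $\mathbb E|G|_{r'}\le\sqrt{r'}\,d^{1/r'}$. Hence, at each $x$, the difference $[f_W(x)]-g^0_W(x)$ lies in $[0,2]$ and has mean at most $10^{-3}$. Using (13) again,
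$$\big(\mathbb E\,(g^1_W(0)-[f_W(0)])^2\big)^{1/2}\le\sqrt{2\cdot10^{-3}}+2\pi\sigma\sqrt k<0.06 .$$
The variable $[f_W(0)]$ has standard deviation at least $\mathbb P(|f_W(0)|\ge1)^{1/2}>0.56$. Thus $\operatorname{Var}g^1_W(0)\ge1/4$. By stationarity and (14),
$$\mathbb E\|g_W\|_2^2=\operatorname{Var}g^1_W(0)-\operatorname{Var}\int g^0_W\ge\tfrac14-\nu .$$
The map $W\mapsto\|g_W\|_2^2$ is $8\sqrt\nu$-Lipschitz, so its variance is at most $64\nu$. Chebyshev's inequality finishes the proof. ∎

**Proof of Theorem 2.** By the definition of $m$,
$$\rho_0d^{1/r'}=C_0(d/m)^{1/2}\quad(r\le2),\qquad\rho_0d^{1/r'}=C_0(d/m)^{1/r'}\quad(r\ge2). \tag{15}$$
We fix a large constant $C_1$, then small constants $c_1,c_2$, and finally $\varepsilon_0$.

*Case 1: $m\ge C_1d$.* This covers $r=1$ entirely. If $d=1$, the Partition Lemma with $k=0$ gives $n^*\ge c/\varepsilon$, which suffices. If $d\ge2$, take $k=d-1$. By (15),
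$$8e\rho_0k^{1/r'}\le8eC_0(d/m)^{1/2}\le(em/d)^{-1/4}.$$
So $K\ge2$ and $\log K\ge\Psi(m)/8$, and the Partition Lemma gives the claim.

*Case 2: $r>2$ and $m\le C_1d$.* Take $k=\lfloor c_1m\rfloor$. Then $1\le k\le d/2$ and
$$8e\rho_0k^{1/r'}\le8eC_0c_1^{1/r'}\le1/e .$$
Hence $K\ge e^k$ and $n^*\ge e^{cm}\log(ed)$. When $m\ge d$, this also gives the claim, because then $\Psi(m)\le m$.

*Case 3: $1<r\le2$ and $m\le C_1d$.* Take $\rho=\rho_0$ and $k=\lfloor c_2m\rfloor$. By (15), the first condition in (12) holds. Also
$$\nu\le\Big(\frac{m}{eC_1d}\Big)^{k/2}\le\min\{10^{-5},\,e^{-c\Psi(m)}\}.$$
The Random Polynomial Lemma supplies a function $g$ satisfying (11). The Testing Lemma applies whenever $na^2\le\nu^{-1/2}/5$. Thus $n^*\ge\nu^{-1/2}$, as required. ∎

### 6.4 Risk and Higher Smoothness

**Proof of Corollary 3.** If $n<n^*(\varepsilon,d)$, then $\mathcal R\ge\varepsilon/4$. If Theorem 1 applies, integrating its tail bound gives $\mathcal R\le\varepsilon+Cn^{-1/2}\le C\varepsilon$. In all cases $\mathcal R\le C$. It remains to choose $\varepsilon$, which we do by choosing $m$. Let $A$ be a large constant.

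For $r\le2$, put $\mu=\log n/\log(ed/\log n)$. Then $\mu\le d$ and $\log n\le\Psi(\mu)\le2\log n$. As $A\to\infty$, uniformly in $\mu\le d$,
$$\Psi(\mu/A)/\Psi(\mu)\to0,\qquad\Psi(A\mu)/\Psi(\mu)\to\infty .$$
For the lower bound, take $m=\max\{A\mu,\,m(\varepsilon_0,d)\}$. For the upper bound, take $m=\mu/A$. If the corresponding $\varepsilon$ exceeds $\varepsilon_0$, use $\mathcal R\le C$ instead.

For $r>2$, the upper bound follows in the same way with $m=\tau/(A\log\tau)$. For the lower bound, take $m=\sqrt A\,\tau$ if this is at most $d$. Theorem 2 then gives $n^*\ge e^{c\sqrt A\tau}\log(ed)>n$. Otherwise take $m=A\tau>\sqrt A\,d$, which gives $n^*\ge A^{cd/2}>2^d\ge n$. ∎

**Proof of Proposition 4.** The upper bounds follow from Theorem 1 with $\beta=1$.

For $r>2$, the prior in the Partition Lemma with $k=0$ is $g=\pm\cos(2\pi x_i)$. For small $\varepsilon_0$, the density $1+ag$ lies in the restricted class. Hence $n^*\ge c\log(ed)/\varepsilon$.

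For $1<r\le2$, apply the Random Polynomial Lemma with $\beta=1$ and
$$k=\big\lfloor(c_4d^{2/r-1}/\varepsilon)^{1/\ell}\big\rfloor,\qquad\rho^2=c_3d^{2/r-1}/k .$$
A small $c_3$ gives the first condition in (12). The derivatives of $ag$ up to order $\ell$ are at most
$$Cak^{(\ell-1)/2}/\rho\le C\sqrt{c_4/c_3},$$
which is at most $L$ for small $c_4$. For fixed $\varepsilon$, we have $k+\rho^2=O_\varepsilon(d^{2/r-1})$, and $2/r-1<1$. So $\nu\le d^{-ck}$ for large $d$. The Testing Lemma gives $\log n^*\ge ck\log d$. ∎

## 7 Illustration

Consider Lipschitz densities and a polynomial sample size $n=d^b$, with $b\ge1$ fixed and $d\to\infty$. The classical expression $n^{-4/(4+d)}$ tends to one for every $r$. Corollary 3 separates three behaviors:

- For $r<2$, the risk stays bounded away from zero, uniformly in $b$.
- For $r=2$, the risk is of order $1/b$. Each additional power of $d$ improves it, but no power makes it vanish.
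- For $r>2$, the risk tends to zero like $(\log d)^{-2(1-1/r)}$, up to a power of $\log\log d$.

## 8 Conclusion

We found how the sample complexity of Rényi divergence estimation depends on dimension, and showed that it changes character at the Euclidean norm. Above the resulting sample size, the error concentrates at a sub-Gaussian rate with constants free of $d$.

Three limitations remain.

1. For $r>2$, the exponents of our bounds differ by a factor $\log m$. Replacing $m^{Cm}$ by $2^{Cm}$ in the Sparse Spectrum Lemma would close this gap. For Boolean-valued functions, that improvement is what the entropy–influence conjecture of Friedgut and Kalai (1996) predicts.
2. Proposition 4 locates the transition under higher smoothness, but does not give matching exponents.
3. Our estimator searches over a net, and we make no claim about its computational efficiency.

## References

Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.* 211.

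Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S. (1998). Approximating a finite metric by a small number of tree metrics. *FOCS*.

Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.* 124.

Han, X. (2023). A new bound for the Fourier-entropy-influence conjecture. arXiv preprint.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48.

Hsu, D., Sanford, C., Servedio, R. and Vlatakis-Gkaragkounis, E. (2021). On the approximation power of two-layer networks of random ReLUs. *COLT*.

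Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kelman, E., Kindler, G., Lifshitz, N., Minzer, D. and Safra, M. (2020). Towards a proof of the Fourier-entropy conjecture? *Geom. Funct. Anal.* 30.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Krishnamurthy, A., Kandasamy, K., Póczos, B. and Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *ICML*.

Kühn, T., Sickel, W. and Ullrich, T. (2014). Approximation numbers of Sobolev embeddings: sharp constants and tractability. *J. Complexity* 30.

Liu, H., Lafferty, J. and Wasserman, L. (2012). Exponential concentration for mutual information estimation with application to forests. *NIPS*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

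Póczos, B., Xiong, L. and Schneider, J. (2011). Nonparametric divergence estimation with applications to machine learning on distributions. *UAI*.

Singh, S. and Póczos, B. (2014a). Generalized exponential concentration inequality for Rényi divergence estimation. *ICML*. arXiv:1603.08589.

Singh, S. and Póczos, B. (2014b). Exponential concentration of a density functional estimator. *NIPS*. arXiv:1603.08584.

Sreekumar, S. and Goldfeld, Z. (2022). Neural estimation of statistical divergences. *J. Mach. Learn. Res.* 23.

Sreekumar, S. and Kato, K. (2025). Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
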